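# Learning from an Agent That Can Hide. How to Make a Non-Myopic Follower Reveal the Optimal Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal repeatedly plays an $m\times n$ Stackelberg game against an agent whose payoffs she does not know. The agent discounts the future by $\gamma$ and may respond sub-optimally to mislead her. *How much regret can such an agent force?* The best previous bound for general games multiplies the agent's horizon $H=1/(1-\gamma)$ by a factor that can be exponential in $m$. We show that, for every $\gamma\in(0,1)$ and under a mild non-degeneracy condition, the minimax regret is $m+H$ up to logarithmic factors. First, the principal drives the margin of one revealed preference inequality almost to zero, so that sub-optimal responses become an almost free way to send bits. Second, an audit makes it optimal for the agent to send her a near-optimal commitment. Third, we prove a lower bound that matches up to logarithms. Finally, we apply the result to a radar security game.

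## I. Introduction

In a Stackelberg game, a principal chooses a mixed strategy and an agent responds to it. A principal who does not know the agent's payoffs must learn from its responses. A long-lived agent anticipates this, and may give up payoff now to change what she learns.

Haghtalab, Lykouris, Nietert and Wei [2] formulated this learning problem for agents that discount the future. Their policies react with a delay, which keeps the agent close to best responding. For security games with $n$ targets they obtain regret $\tilde O(nH)$. For general finite games their bound scales with $H$ times the inverse volume of a ball inside the optimal best-response region. This inverse volume can be exponential in the number $m$ of the principal's pure strategies. The known lower bound in terms of the horizon is $\Omega(H)$ [3].

Two questions remain. *Is polynomial regret possible in general games? Must the agent's horizon multiply the size of the game?*

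We answer both. An agent that hides through sub-optimal responses is also the subject of inverse-inverse reinforcement learning, due to Pattanayak, Krishnamurthy and Berry [1]. Their agent accepts a small, deliberate loss in order to shrink the margin of a revealed preference test, and so controls what the learner infers. Here the learner shrinks an analogous best-response margin herself. The agent can then control her inference almost for free, and she rewards it for using this control to tell the truth.

*Outline and Main Results.* Sec. II gives the model and recalls that myopic agents force exponential regret (Theorem 1). Sec. III contains the main result, Theorem 2: regret $\tilde O(m+H)$, with only logarithmic dependence on the number of agent actions. Theorem 3 shows that this is optimal up to logarithms. Sec. IV treats a security game. The proofs are in Sec. VI.

**Related Work.** Learning an optimal commitment from myopic responses is studied in [4], [5], [6]. Discounting buyers in repeated pricing are studied in [3], [7], and agents that imitate false payoffs in [8], [9]. Recent work treats non-myopic agents with bounded manipulation in quadratic games [10] and in cake cutting [11]. To our knowledge, [2] gives the best previous bound in our model. Zhang et al. [12] learn games efficiently by paying the players. Our principal has neither money nor a message channel.

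Several ingredients are borrowed:

- Delays are used as in [2].
- Our substitute for money is the value of information [13].
- Values are elicited by the Becker–DeGroot–Marschak method [14].
- Random checks with nested small rewards resemble rational proofs [15] and virtual implementation [16].
- Signalling through actions [17] and creating indifference through continuation play [18] are classical in repeated games.

The new parts are the calibration of a channel against an unknown strategic agent, an audit that amplifies its own rewards, and the resulting regret bound.

## II. Background. Revealed Preference in Repeated Stackelberg Games

### A. Non-Myopic Agents

Let $m,n\ge2$. The principal's payoff matrix $u\in[0,1]^{m\times n}$ is known to her. The agent's matrix $v\in[0,1]^{m\times n}$ is not. Her strategies form the simplex $\mathcal X$, with vertices $e_i$ and center $\bar x$. Write $v(x,j)=\sum_i x_iv_{ij}$, and similarly for $u$. Define
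$$U(x)=\max_j v(x,j),\qquad \psi(x,j)=U(x)-v(x,j).$$
Thus $\psi(x,j)$ is the *margin* by which response $j$ fails the revealed preference inequalities $v(x,j)\ge v(x,j')$. It is 1-Lipschitz in $x$ for the $\ell_1$ norm. The Stackelberg value is
$$\mathrm{OPT}=\max\{u(x,j):\psi(x,j)=0\}.$$

**Definition 1 (Discounting agent [2]).** The principal commits to a randomized policy for $T$ rounds. In round $t$ she plays $x_t\in\mathcal X$. The agent sees $x_t$ and chooses $y_t\in[n]$, which she observes. The agent knows $v$ and the policy, and maximizes $\mathbb E\sum_t\gamma^{t-1}v(x_t,y_t)$. For $\gamma=0$ it best responds in every round. The regret is
$$R_T=T\cdot\mathrm{OPT}-\mathbb E\sum_{t=1}^Tu(x_t,y_t),$$
taken for the worst optimal strategy of the agent.

The principal knows $T$, $\gamma$ and a number $\Delta\in(0,1]$ for which at least one of the following holds.

- **(A1)** No action is nearly dominant: for every $j$ there is an $i$ with $\psi(e_i,j)\ge\Delta$.
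- **(A2)** The action $y^*$ of some pair attaining $\mathrm{OPT}$ beats all other actions by at least $\Delta$ at some point of $\mathcal X$.

Condition (A2) is the usual inducibility condition. Some condition is needed, since an agent that is indifferent to everything can force linear regret.

### B. Learning from Best Responses

**Theorem 1 (Myopic agents; essentially [5]).** *Let $\gamma=0$, let $m\ge4$ be even, and let $n=m+1$. Every policy has $R_T\ge\frac12\min\{T,\frac12\binom m{m/2}\}$ on some game satisfying (A1) with $\Delta=1/2$.*

Theorem 1 also limits every method whose guarantee holds for all approximately best responding agents. Polynomial regret therefore requires using the agent's interest in the future.

*Key Idea: Driving the Margin to Zero.* Put $s_{ij}=\psi(e_i,j)$, let $s_j$ be the $j$-th column of this matrix, and let $\bar U(x)=\sum_ix_iU(e_i)$. Then
$$v(x,j)=\bar U(x)-\langle x,s_j\rangle,\qquad J(x):=\bar U(x)-U(x)=\min_j\langle x,s_j\rangle\ge0. \tag{1}$$
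So the agent gains $J(x)$ if the principal draws a pure strategy from $x$ and plays it openly, in place of playing $x$. She can offer this reward without knowing $v$. Near a tie between two actions, a carefully tuned reward cancels the remaining margin. The choice between the two actions then carries one bit at almost no cost.

## III. Optimal Learning against a Non-Myopic Agent

### A. Main Result. Regret Is Additive in Game Size and Horizon

Let $H=1/(1-\gamma)$ and $\Lambda=\ln\frac{mnT}{\gamma\Delta}$.

**Theorem 2 (Upper bound).** *For every $\gamma\in(0,1)$ there is a policy such that, in every game satisfying (A1) or (A2),*
$$R_T\le C\,(m+H)\,\Lambda^2,$$
*where $C$ is an absolute constant. The policy uses polynomially many arithmetic operations per round.*

*Discussion.* The bound has no volume factor, and $H$ does not multiply $m$. It can be far smaller than the number $mn$ of unknown payoffs, because the principal never learns the whole game. Together with Theorem 1, it shows that a forward-looking agent can be exponentially easier to learn from than a myopic one.

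The theorem uses the exact optimization in Definition 1. When $H\ge\max\{m,100\}$, the incentives we create are inverse polynomial, measured from the round in which the agent decides. When $H\ll m$, they can be exponentially small.

### B. The Policy

We describe the policy under (A1). Sec. VI-D reduces (A2) to this case. We assume $H\le T$, since otherwise Theorem 2 is trivial. Set
$$g=\Delta/m,\qquad \epsilon=\frac{\gamma g}{100T},\qquad G=J(\bar x).$$
The principal does not know $G$, but (A1) gives $g\le G\le1$. She uses three primitives, and ignores the agent's responses during each.

- **Payment $P_w(p)$,** for $w\in\mathcal X$ and $p\in[0,1]$. With probability $p$ she plays $e_i$ with $i\sim w$. Otherwise she plays $w$. By (1), this round is worth $U(w)+pJ(w)$ to the agent.
- **$\xi$-pause.** She plays $\bar x$ for $\lceil H\ln(H/\xi)\rceil$ rounds. Seen from any earlier round, all rounds after the pause have total discounted weight at most $\xi$.
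- **Announcement.** She reveals a random draw by playing, for one round, a strategy that encodes it injectively.

**Phase 1 (Finding a near tie).** Let $\eta=\gamma g/16$. Play $e_1,\dots,e_m$, followed by an $\eta$-pause. Let $a$ be the response to $e_1$, and choose a vertex that received a different response. If there is none, play $\bar x$ forever.

Bisect the segment between these two vertices $\lceil\log_2(1/\eta)\rceil$ times, with an $\eta$-pause after each query. Always keep one endpoint with response $a$ and one with another response. Let $x^\circ$ be the final endpoint with response $a$.

**Phase 2 (Cancelling the margin).** A *signal with parameter $p$* takes two rounds. The principal first plays $x^\circ$. If the response is $a$, she reads bit 1 and plays $P_{\bar x}(p)$. Otherwise she reads bit 0 and plays $P_{\bar x}(1/2)$.

Fix a precision $\xi\in(0,1/2]$. Start from the interval $[0,1]$ and repeat the following $\lceil\log_{4/3}(1/\xi)\rceil$ times.

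1. Run a signal whose parameter is the midpoint of the interval.
2. Play $\bar x$ for $\lceil2H\rceil$ rounds, ignoring the responses.
3. Delete the top quarter of the interval if the bit was 1, and the bottom quarter otherwise.

End with a $\frac12$-pause. All later signals use the final midpoint, and nothing else depends on the interval.

**Lemma 1 (An almost free channel).** *Phases 1 and 2 last $O(m+H\Lambda^2+H\ln(1/\xi))$ rounds. In every later signal, the agent's best two-round payoffs from sending 0 and from sending 1 differ by at most $\xi$.*

**Phase 3 (Elicitation).** Let $M=\lceil m/\epsilon^2\rceil$, and let $\mathcal N$ be the set of points of $\mathcal X$ whose coordinates are multiples of $1/M$. Every point of $\mathcal X$ is within $\ell_1$ distance $\epsilon^2$ of $\mathcal N$. Each message below is sent by $\ell=O(m\Lambda)$ signals, with a decoding that maps $\{0,1\}^\ell$ onto the allowed messages.

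*Case $\gamma<0.99$.* The agent sends a claim $(x,y)\in\mathcal N\times[n]$. The principal then plays a uniformly random point of $\mathcal N$. If this point is $x$ and the response is $y$, she next plays $P_{\bar x}\big(\frac{1+u(x,y)}{4T}\big)$. Otherwise she plays $P_{\bar x}(0)$. After a $\xi$-pause she outputs $(x,y)$.

For large $H$ this check would need a pause of at least order $mH$. We therefore use a stronger check in that case.

*Case $\gamma\ge0.99$.* Set $\nu=g/8$, $\sigma=\epsilon\nu/2$ and $\kappa=\sigma^2/(4m)$. An *audit* takes a point $w\in\mathcal X$ and an objective $\phi$ that maps claims to $[0,1]$. To *transfer* $q\in[0,2]$ means to play $P_w(q/2)$ for ten rounds.

1. The agent sends a claim $(x,y,r_0,\lambda)$. Here $x\in\mathcal N$, $y\in[n]$, $r_0\in[m]$, and $\lambda\in[0,\frac12]$ is a multiple of $1/M$.
2. The principal draws a uniform pair $(j,r)\in[n]\times[m]$ and announces it.
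3. The agent sends a report $\hat\omega\in[0,1]^m$ whose coordinates are multiples of $\sqrt\kappa$.
4. The principal computes $\hat c_i=[1-\hat\omega_i-(1-\nu)(1-\hat\omega_r)]/\nu$ for every $i$. The claim *fails* if either of the following holds:
   - $\hat\omega_r\ge\frac14$ and $\langle x,\hat c\rangle<\lambda-2\epsilon$;
   - $(j,r)=(y,r_0)$, and either $\hat\omega_r<\frac14$ or $\langle x,\hat c\rangle>\lambda+2\epsilon$.

   The bonus is $b=0$ if the claim fails, and $b=1-\frac{1-\phi}{2mn}$ otherwise.
5. She draws $i\in[m]$ and $\pi\in[0,1]$ independently and uniformly, and announces them. Let $z_i=(1-\nu)e_r+\nu e_i$. The next round is the *test round*.
   - If $\hat\omega_i\ge\pi$, she plays $z_i$ and then transfers $\mathbf 1[\text{the response is }j]+\kappa b$.
   - Otherwise she plays a pure strategy drawn from $z_i$ and then transfers $\pi+\kappa b$.
6. After a $\xi$-pause she outputs the claim, whether or not it failed.

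A claim asserts that $y$ is a best response to $x$, and that $J(x)$ is worth $\lambda$ units of transfer. An audit can only examine actions that a transfer can persuade the agent to play. The principal therefore first asks the agent for points with larger $J$, which make transfers more valuable.

She starts with $w=\bar x$ and runs $\lceil\log_2m\rceil$ audits with $\phi=\lambda$, replacing $w$ by the claimed $x$ after each one. She then runs one audit with $\phi=u(x,y)$ and outputs its pair $(x,y)$.

**Lemma 2 (The agent reveals the optimum).** *For the choice of $\xi$ in Sec. VI-C, Phases 1–3 last $O((m+H)\Lambda^2)$ rounds. Almost surely their output satisfies*
$$\psi(x,y)\le\frac{\gamma G}{2T},\qquad u(x,y)\ge\mathrm{OPT}-\frac1T. \tag{2}$$

**Phase 4 (Exploitation).** Move $x$ by at most $\epsilon$ in $\ell_1$ so that it differs from $\bar x$ and from every vertex. Each remaining round is independently a *payday* with probability $1/T$. In all other rounds, play $x$. On a payday, play $P_{\bar x}(1)$ if the preceding round belonged to Phase 4 and had outcome $(x,y)$. Otherwise play $P_{\bar x}(0)$.

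### C. Matching Lower Bound

**Theorem 3 (Lower bound).** *Let $m,n\ge2$, $\gamma\in(0,1)$ and $\Delta\le1/(8H)$. Every policy has $R_T\ge\frac1{20}\min\{T,m+H\}$ on some game satisfying (A1).*

In this range of $\Delta$, Theorems 2 and 3 determine the minimax regret up to a factor $O(\Lambda^2)$.

## IV. Example. A Surveillance Radar Facing a Patient Intruder

A radar watches one of $n$ sectors, so $m=n$. An intruder sees the radar's mixed strategy and enters a sector $j$. Its payoff is
$$v_{ij}=\alpha_j-\beta_j\mathbf 1[i=j],\qquad 0\le\beta_j\le\alpha_j\le1,$$
with $\alpha$ and $\beta$ unknown to the radar. Condition (A1) holds if watching a sector with certainty deters entry:
$$\alpha_j-\beta_j\le\max_{j'\ne j}\alpha_{j'}-\Delta\quad\text{for all }j.$$
Theorem 2 then gives regret $\tilde O(n+H)$, compared with $\tilde O(nH)$ from [2]. The result in [2] also covers nonlinear payoffs, which we do not treat.

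To see the channel concretely, take two sectors and $\alpha_j=\beta_j=1$. Showing the intruder where the beam points is worth $G=1/2$. Suppose that Phase 1 ends at $x^\circ=(\frac12+\delta,\frac12-\delta)$ with $a=2$. Entering sector 1 then has margin $2\delta$. Phase 2 converges to $p=\frac12-4\delta/\gamma$, which cancels this margin.

## V. Conclusion and Extensions

The minimax regret against a discounting agent in a finite Stackelberg game is $\tilde\Theta(m+H)$. The cheap sub-optimal responses that let an agent hide also let it communicate, and a committed principal can make truthful communication optimal.

The exact logarithmic factors remain open. It would also be useful to determine the regret for impatient agents that optimize only approximately, and for payoffs that are nonlinear in the principal's strategy.

## VI. Appendix

For $\gamma>0$, an optimal strategy of the agent is almost surely optimal from every history that it reaches. Under our policy, the principal's state is determined by the public history. The agent therefore best responds whenever its response is ignored. In a signal, it uses the best action that produces its chosen bit.

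### A. Proof of Theorem 1

Let $k=m/2$ and $\delta=1/(2k)$. The agent has actions $1,\dots,m$ and $*$. For a hidden set $S\subset[m]$ of size $k$, put
$$v(x,j)=x_j,\qquad v(x,*)=\frac{1+\delta}{k}\,x(S)-x(S^c).$$
Replacing $v$ by $(1+v)/2$ gives payoffs in $[0,1]$ that satisfy (A1) with $\Delta=1/2$. The principal receives 1 if $*$ is played and 0 otherwise. Action $*$ is the best response to the uniform distribution on $S$, so $\mathrm{OPT}=1$.

Suppose that $*$ is a best response at $x$. Since $\max_jx_j\ge x(S)/k$, we get $x(S^c)\le\delta/k$ and $\max_jx_j\le(1+\delta)/k$. If this held for two different sets, then
$$1\le(k-1)\frac{1+\delta}k+\frac{2\delta}k<1.$$
So the $N=\binom mk$ regions in which $*$ is a best response are disjoint.

Fix the principal's coins and a tie-breaking rule, and run the policy against an agent that lacks action $*$. Its first $t$ strategies meet at most $t$ regions. For a uniformly random $S$, the true agent therefore never plays $*$ in these rounds with probability at least $1-t/N$. Take $t=\min\{T,N/2\}$. ∎

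### B. Proof of Lemma 1

The number of rounds follows from the construction.

*Phase 1.* A response in this phase affects the principal's play only after an $\eta$-pause. Hence every response has margin at most $\eta<\Delta$. By (A1), the vertices do not all receive the same response.

Let $h(x)=v(x,a)-\max_{j\ne a}v(x,j)$. We have $h\ge-\eta$ at $x^\circ$ and $h\le\eta$ at the other final endpoint. Parametrize the original segment by $[0,1]$. Then $h$ is 2-Lipschitz and the final interval has length at most $\eta$. Therefore $|h(x^\circ)|\le3\eta\le\gamma G/4$.

In a signal with parameter $p$, the two-round advantage of bit 1 over bit 0 is thus
$$h(x^\circ)+\gamma G\left(p-\tfrac12\right)=\gamma G(p-p^*) \tag{3}$$
for a fixed $p^*\in[\frac14,\frac34]$.

*Phase 2.* We show that $p^*$ is never deleted. Suppose that the current interval contains $p^*$ and has length $d$. The two possible next intervals are translates of each other by $d/4$.

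Consider the same continuation plan for the agent after either bit. All later signal parameters differ by $d/4$, and the rest of the play is unchanged. So the two optimal continuation values differ by at most $Gd/4$ times the total discounted weight of the payment rounds of later signals.

The remaining signals of Phase 2 contribute weight at most $\gamma\sum_{k\ge1}e^{-2k}<\gamma/6$. Those after the closing pause contribute at most $\gamma/2$. The continuation values therefore differ by at most $\frac23\cdot\gamma Gd/4$.

If $p^*$ lies in the top quarter, (3) favours bit 0 by at least $\gamma Gd/4$. The agent then sends 0, and the top quarter is kept. The bottom quarter is symmetric, and the middle half is always kept. Hence the final midpoint is within $\xi$ of $p^*$, and (3) proves the lemma. ∎

### C. Proof of Lemma 2

**Case $\gamma<0.99$.** Take
$$\xi=\frac{\gamma^{2\ell}\epsilon^2}{(\ell+1)|\mathcal N|},\qquad \text{and let}\quad \rho=\frac{\gamma G}{4T}\ge25\epsilon.$$
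The random point does not depend on the claim. So, up to a constant, the claim $(x,y)$ is worth
$$\frac{\gamma^{2\ell}}{|\mathcal N|}\Big(\rho\,(1+u(x,y))-\psi(x,y)\Big)^+$$
plus a term in $[0,(\ell+1)\xi]$. This last term covers the signals and everything after the pause.

Rounding an optimal pair to $\mathcal N$ makes the bracket at least $\rho(1+\mathrm{OPT})-2\epsilon^2$. The chosen claim therefore satisfies
$$\rho(1+u(x,y))-\psi(x,y)\ge\rho(1+\mathrm{OPT})-3\epsilon^2>0.$$
It follows that $\psi(x,y)\le2\rho$ and $u(x,y)\ge\mathrm{OPT}-\epsilon$, which gives (2). Since $H\le100$ and $\ln(1/\xi)=O(m\Lambda^2)$, the bound on the number of rounds holds.

**Case $\gamma\ge0.99$.** Take
$$\xi=\frac{\gamma^{4\ell+2}\,g\,\kappa\,\epsilon}{4mn(2\ell+1)}.$$
Since $\ln(1/\gamma)\le2/H$, we have $H\ln(H/\xi)=O((m+H)\Lambda)$. There are $O(\log m)$ audits, so the bound on the number of rounds holds.

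Fix an audit. Seen from its test round, a transfer of $q$ is worth a constant plus $qF$, where
$$F=\tfrac12(\gamma+\dots+\gamma^{10})\,J(w)\in[4.5J(w),\,5J(w)].$$
Assume for now that $F\ge g$. Step 5 verifies this. Put $c_j=s_j/F$, so that $0\le c_{ij}\le1/g$.

*Step 1: The value of a report.* Fix $(j,r)$ and define
$$\omega_i=\max_{j'}\big(\mathbf 1[j'=j]-\langle z_i,c_{j'}\rangle\big).$$
The terms with $j'\ne j$ are nonpositive, so
$$\omega_i^+=\big(1-\langle z_i,c_j\rangle\big)^+\in[0,1]. \tag{4}$$
By (1), the two branches of item 5 of the audit are worth
$$\bar U(z_i)+F(\omega_i+\kappa b)\quad\text{and}\quad\bar U(z_i)+F(\pi+\kappa b),$$
up to a common constant. Averaging over $\pi$ uses the identity
$$\hat\omega_i\omega_i+\tfrac12(1-\hat\omega_i^2)=\tfrac12(1+\omega_i^2)-\tfrac12(\hat\omega_i-\omega_i)^2.$$
Now average over $i$. Up to a constant independent of the claim and the report, item 5 is worth $F(\kappa b-E(\hat\omega))$, where
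$$E(\hat\omega)=\frac1{2m}\sum_i\big[(\hat\omega_i-\omega_i)^2-(\omega_i^+-\omega_i)^2\big]\ge\frac1{2m}\sum_i(\hat\omega_i-\omega_i^+)^2.$$

Let $E_{jr}$ be the minimum of $E$ over the allowed reports. Rounding $\omega^+$ down shows that $E_{jr}\le\kappa/2$. Call a report *accurate* if $\|\hat\omega-\omega^+\|_\infty\le\sigma$. An inaccurate report has
$$E(\hat\omega)>\frac{\sigma^2}{2m}=2\kappa>E_{jr}+\kappa.$$
Since $b\in[0,1]$, every maximizer of $\kappa b-E$ is accurate. So is every minimizer of $E$.

*Step 2: Accurate reports reveal a column.* Let the report be accurate. Since $z_r=e_r$, (4) gives
$$c_{rj}\le\tfrac12\ \Longrightarrow\ \hat\omega_r\ge\tfrac14. \tag{5}$$
Conversely, suppose that $\hat\omega_r\ge\frac14$. Then $c_{rj}\le\frac78$, because $\sigma\le\frac18$. Also $\nu c_{ij}\le\frac18$. Thus (4) reads $\omega_i^+=1-(1-\nu)c_{rj}-\nu c_{ij}$ for every $i$, and
$$\hat\omega_r\ge\tfrac14\ \Longrightarrow\ \|\hat c-c_j\|_\infty\le2\sigma/\nu=\epsilon. \tag{6}$$

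*Step 3: Which claims fail.* Call a claim *true* if
$$c_{r_0y}\le\tfrac12,\qquad\langle x,c_y\rangle\le\lambda+\epsilon,\qquad\min_j\langle x,c_j\rangle\ge\lambda-\epsilon.$$
Call it *acceptable* if
$$\langle x,c_y\rangle\le\lambda+3\epsilon,\qquad\min_j\langle x,c_j\rangle\ge\lambda-3\epsilon.$$
By (5) and (6), a true claim never fails under an accurate report.

For an unacceptable claim, there is a pair $(j,r)$ at which every accurate report makes it fail:

- If $\langle x,c_y\rangle>\lambda+3\epsilon$, take $(y,r_0)$ and apply (6).
- If $\langle x,c_j\rangle<\lambda-3\epsilon$ for some $j$, then some $r$ has $c_{rj}\le\frac12$, because $\lambda\le\frac12$. Take this pair and apply (5) and (6).

*Step 4: The agent's choice.* For a claim $\chi$, define
$$W(\chi)=\mathbb E_{j,r}\max_{\hat\omega}\big[\kappa b-E(\hat\omega)+E_{jr}\big].$$
By Steps 1 and 3,
$$W(\chi)\le\kappa\Big(1-\frac{1-\phi(\chi)}{2mn}\Big),$$
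with equality for true claims. Unacceptable claims have $W(\chi)\le\kappa(1-\frac1{mn})$.

The distributions of the announcements do not depend on the agent's choices. Seen from the start of the audit, claim $\chi$ is therefore worth a constant, plus $\gamma^{4\ell+2}FW(\chi)$, plus a term in $[0,(2\ell+1)\xi]$. This last term covers the signals and everything after the pause.

By the choice of $\xi$, the agent maximizes $W$ to within $\kappa\epsilon/(4mn)$. Consequently, if $\chi_0$ is any true claim,
$$\text{the chosen claim }\chi\text{ is acceptable, and }\phi(\chi)\ge\phi(\chi_0)-\epsilon. \tag{7}$$

True claims arise as follows. Let $y$ be a best response to a point $x_0$ with $\lambda_0:=J(x_0)/F\le\frac12$. Then $\langle x_0,c_y\rangle=\min_j\langle x_0,c_j\rangle=\lambda_0$, so some $r_0$ has $c_{r_0y}\le\frac12$. Round $x_0$ to $\mathcal N$ and round $\lambda_0$ down. Each inner product, the value $\lambda_0$ and the payoff $u(x_0,y)$ move by at most $\epsilon^2/g\le\epsilon/2$. The resulting claim is true.

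*Step 5: Amplification.* Let $J^*=\max_xJ(x)$. The function $J$ is continuous and vanishes at the vertices. So some $x_0$ has $J(x_0)=\min\{F/2,J^*\}$.

In an audit with $\phi=\lambda$, (7) gives $\lambda\ge J(x_0)/F-2\epsilon$. Acceptability then yields
$$J(x)\ge F(\lambda-3\epsilon)\ge\min\{2.25J(w),J^*\}-25\epsilon J(w)\ge\min\{2J(w),\tfrac34J^*\}.$$
By induction, after $k$ audits we have $J(w)\ge\min\{2^kG,\frac34J^*\}$. In particular $J(w)\ge\frac34G$ throughout, which verifies $F\ge g$ at every audit.

The entries of $s$ are nonnegative, and $\bar x\ge x/m$ coordinatewise for every $x\in\mathcal X$. Hence $G\ge J^*/m$. At the last audit we thus have $J(w)\ge\frac34J^*$ and $F\ge3J^*$.

*Step 6: The last audit.* Since $J^*/F\le\frac12$, an optimal pair rounds to a true claim. By (7), the chosen claim has $u(x,y)\ge\mathrm{OPT}-2\epsilon$ and
$$\psi(x,y)=F\Big(\langle x,c_y\rangle-\min_j\langle x,c_j\rangle\Big)\le6\epsilon F\le30\epsilon\le\frac{\gamma G}{2T}.$$
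This proves (2). ∎

### D. Proof of Theorem 2

**Under (A1).** If Phases 1–3 do not fit into $T$ rounds, the bound follows from $R_T\le T$. Otherwise they cost $O((m+H)\Lambda^2)$ by Lemma 2.

After the perturbation in Phase 4, we have $\psi(x,y)<\gamma G/T$ and $u(x,y)\ge\mathrm{OPT}-2/T$. A response to $x$ affects only the next round's payment. Choosing $y$ raises the discounted expected value of that payment by $\gamma G/T$, which exceeds the margin. So the agent answers $x$ with $y$, except possibly in round $T$.

Paydays cost at most 1 in expectation, the last round costs at most 1, and the other rounds of Phase 4 cost at most 2 in total. Every step of the policy takes polynomially many arithmetic operations.

**Under (A1) or (A2).** Put
$$\mu=\frac{\Delta}{8T},\qquad\Delta'=\frac{\mu\Delta}{4m},\qquad f_i=(1-\mu)e_i+\mu\bar x.$$
First play $f_1,\dots,f_m$, followed by a $\Delta'$-pause. This takes $O(m+H\Lambda)$ rounds, and every response has margin at most $\Delta'$. For a given action $y$, write $d_j=v(\cdot,y)-v(\cdot,j)$. Note that $|d_j(f_i)-d_j(e_i)|\le2\mu$.

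*Suppose that all responses equal $y$.* Then $d_j\ge-\Delta'-2\mu>-\Delta$ on $\mathcal X$ for every $j$. So (A1) fails, (A2) holds, and $y=y^*$.

For each $j\ne y$, (A2) gives an index $i$ with $d_j(f_i)\ge\Delta/2$. The points $f_i$ average to $\bar x$, so $d_j(\bar x)\ge\Delta/(2m)-\Delta'$. Now choose $i$ to maximize $u_{iy}$, and play $(1-\frac1T)f_i+\frac1T\bar x$ forever. At this point $d_j\ge\Delta/(2mT)-\Delta'>0$ for all $j\ne y$. The agent therefore plays $y$, and each round costs at most $2/T$.

*Suppose that the responses differ.* We show that (A1) holds with $\Delta'$ in place of $\Delta$. If not, some $y$ has $d_j>-\Delta'$ on $\mathcal X$ for all $j$. As above, (A2) then holds and $y=y^*$. For $j\ne y$ this gives $d_j(\bar x)\ge\Delta/m-\Delta'$, and hence
$$d_j(f_i)\ge\mu\Delta/m-\Delta'=3\Delta'\quad\text{for all }i.$$
Every response would then be $y$, a contradiction. So the principal can run the policy for (A1) with $\Delta'$. This changes $\Lambda$ by at most a constant factor. ∎

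### E. Proof of Theorem 3

**The term $m$.** Let $\delta=1/(8H)$ and choose a hidden row $i^*$ uniformly. Put
$$v_{i1}=\tfrac12,\qquad v_{i2}=(\tfrac12+\delta)\mathbf 1[i=i^*],$$
and give every other action payoff 0. The principal receives 1 if action 2 is played and 0 otherwise. Then (A1) holds and $\mathrm{OPT}=1$.

The agent can secure $\frac12$ in every round and never receives more than $\frac12+\delta$. So its optimal continuation values at a given time differ by at most $\delta H=\frac18$. It therefore never plays an action worth less than $\frac38$ in the current round. Thus it plays action 1 unless $x_{i^*}>\frac12$.

These $m$ regions are disjoint. The last paragraph of Sec. VI-A gives $R_T\ge\frac12\min\{T,\lfloor m/2\rfloor\}$ for some $i^*$.

**The term $H$.** This part adapts the argument of [3]. Interpret the first coordinate of $x$ as a price $p$. Action 1 buys, and all other actions decline. Put
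$$u=p\,\mathbf 1[\text{buy}],\qquad v=\tfrac12+\tfrac12(\theta-p)\mathbf 1[\text{buy}],\qquad\theta\in\{\tfrac12,\tfrac34\}.$$
Both games satisfy (A1), and $\mathrm{OPT}=\theta$.

Let $Z^\theta$ be the expected number of declines. Let $V_t^\theta$ be the expected discounted sum of the surplus $(\theta-p)\mathbf 1[\text{buy}]$ from round $t$ on. The agent can always switch to declining, so $V_t^\theta\ge0$. The expected undiscounted surplus equals $V_1^\theta+(1-\gamma)\sum_{t\ge2}V_t^\theta$. The regret is this surplus plus $\theta Z^\theta$, so
$$R_T^\theta\ge\theta Z^\theta+V_1^\theta.$$

Type $\frac34$ can imitate type $\frac12$. With $H_T=\sum_{t\le T}\gamma^{t-1}$, this gives $V_1^{3/4}\ge\frac14(H_T-Z^{1/2})$. Therefore
$$R_T^{3/4}+\tfrac12R_T^{1/2}\ge\tfrac14H_T\ge\tfrac14(1-e^{-1})\min\{H,T\}.$$
One of the two regrets is at least $\frac1{10}\min\{H,T\}$. The larger of the bounds for $m$ and for $H$ is at least $\frac1{20}\min\{T,m+H\}$. ∎
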